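# An exponential hierarchy of entanglement-free schemes for Pauli channel learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning a quantum channel without entanglement is equivalent to learning it with mid-circuit measurements and classical feedforward. For a general Pauli channel, these operations do not improve on preparing and measuring stabilizer states. We ask whether they can help when the channel is promised to lie in a known family. We show that they never help stabilizer circuits, and that otherwise there are three separate exponential advantages. Non-stabilizer inputs, channel concatenation, and mid-circuit measurements can each reduce the cost of estimating the eigenvalues of an $n$-qubit Pauli channel from $2^{\Theta(n)}$ queries to $O(1)$, even against schemes that have all the preceding resources. The last separation holds against adaptive ancilla-free circuits of any depth with arbitrary processing channels. For general channels we also give a simple, computationally efficient example in which one mid-circuit measurement per round reduces the cost from at least $2^{n/8}$ queries to $2n+4$.

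---

The number of experiments needed to learn a quantum process can depend exponentially on the operations available to the learner [1, 2]. Pauli channels are a standard test case because of their role in noise characterization [3, 4]. With Bell pairs, each eigenvalue of an $n$-qubit Pauli channel can be estimated to error $\varepsilon$ from the same $O(\varepsilon^{-2})$ queries [5]. Chen, Oh, Zhou, Huang and Jiang proved that $\Theta(2^n\varepsilon^{-2})$ queries are needed without entanglement between the system and an ancilla [6].

Their work also identifies what an entanglement-free learner can do: it can place arbitrary quantum instruments between queries and keep a classical record of the outcomes. This model contains the earlier concatenating model [5], where only channels may be placed between queries. However, the bound of Ref. [6] is attained by preparing a stabilizer state, querying once, and measuring the syndrome. Is the larger model ever more powerful?

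For Pauli channels there are reasons to expect that it is not. A query only applies a classically sampled Pauli error. When entanglement is free, Bell sampling reveals that error, so a one-query stabilizer experiment is optimal for every task. Moreover, the processing channels of a concatenating scheme already include measurement with immediate feedback. All that a mid-circuit measurement adds is a record of the outcome.

In this work we show that the record can be worth exponentially many queries. So can concatenation, and so can non-stabilizer inputs. All three separations hold for the eigenvalue estimation task of Ref. [6], restricted to suitable families of Pauli channels.

## I. Setup

A Pauli channel satisfies $\Lambda(P_a)=\lambda_aP_a$ for every Pauli operator $P_a$. We consider four classes of schemes. Each has $n$ qubits, no ancilla, and unlimited classical computation.

- **Classical-memory-assisted (CMA)** schemes interleave queries with adaptively chosen instruments. These are the entanglement-free schemes of Ref. [6].
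- **Concatenating (CON)** schemes [5] work in rounds. A round prepares a state, interleaves any number of queries with arbitrary channels, and ends with a destructive POVM. Each round may depend on all earlier outcomes.
- **Prepare-and-measure (PM)** schemes are concatenating schemes with one query per round.
- **Stabilizer (STAB)** schemes are CMA schemes that start in stabilizer states and whose instruments preserve mixtures of stabilizer states. They include all Clifford circuits with mid-circuit Pauli measurements and feedforward.

On Pauli channels, the last class is the weakest.

**Proposition 1.** *For every STAB scheme there is a PM scheme that uses only stabilizer inputs and syndrome measurements, makes the same number of queries, and produces the same outcome distribution on every Pauli channel.*

The short proof is in SM Sec. S2. In terms of what can be simulated on Pauli channels, we therefore have
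$$\mathrm{STAB}\subseteq\mathrm{PM}\subseteq\mathrm{CON}\subseteq\mathrm{CMA}.\tag{1}$$

## II. Separations for Pauli channel learning

Following Ref. [6], we say that a scheme *$\varepsilon$-learns* a family $\mathcal F$ if it outputs estimates $\hat\lambda_a$ such that $\Pr[|\hat\lambda_a-\lambda_a|\le\varepsilon]\ge2/3$ for each $\Lambda\in\mathcal F$ and each $a$. Our main result is that every inclusion in Eq. (1) is exponentially strict.

**Theorem 2.** *There are constants $\varepsilon,c>0$ and $T$ such that, for all sufficiently large $n$, there are families $\mathcal F_1,\mathcal F_2,\mathcal F_3$ of $n$-qubit Pauli channels with the following costs of $\varepsilon$-learning.*

| Family | $T$ queries suffice for | At least $2^{cn}$ queries are needed by |
|---|---|---|
| $\mathcal F_1$ | PM | STAB |
| $\mathcal F_2$ | CON | PM |
| $\mathcal F_3$ | CMA | CON |

*The last lower bound also holds for the number of rounds, however many queries each round contains.*

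Stabilizer covering learns any family with $O(2^n\varepsilon^{-2})$ queries [3, 5], so each cost in the right column is $2^{\Theta(n)}$. The $T$-query schemes do more than is required: with probability at least $2/3$, they estimate all $4^n$ eigenvalues simultaneously to error $2^{-\Omega(n)}$. By Proposition 1, each of them must use non-stabilizer operations.

*Proof sketch of Theorem 2.* Xu, Schwonnek and Winter [7] found seven three-qubit Pauli operators $S_j$ and a state $\psi$ with $\sum_j\langle S_j\rangle^2\approx2.094$. For stabilizer states this sum is at most $2$. We apply to each of $m$ three-qubit blocks a very noisy channel that retains only one $S_j$, and we choose the signs of the retained eigenvalues from a code. The rate of the code lies between the information rates corresponding to $2$ and $2.094$, as in wiretap coding [8]. If the channel announces which operators it retained, the input $\psi^{\otimes m}$ detects the code and stabilizer inputs do not. This gives $\mathcal F_1$.

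For $\mathcal F_2$ we keep the operators secret and add a noiseless register. A concatenating scheme can store several outputs there and measure them jointly. A scheme that measures immediately faces incompatibility at both the input and the output, which lowers its rate back to $2$. The difficulty is that the noiseless register can also serve as an entangled ancilla. We prevent this by hiding the active blocks among decoys. A sampling lemma with exponentially small error then shows that the register is nearly unentangled with the active blocks.

For $\mathcal F_3$ we mask the signs with a secret hash of a random string, which the channel announces. The string fits in the classical record but not in the noiseless register. A concatenating scheme could try to compress the string, or to pass it through the noisy part of the next query. Limited independence of the hash rules out the first strategy, and its flat Fourier spectrum rules out the second. The full proof is in SM Secs. S3 and S4. ∎

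## III. An efficient separation for general channels

Without the Pauli restriction, the advantage of mid-circuit measurements has a much simpler form. Split $n=4k$ qubits into registers $Q,B,H$ of $k,k,2k$ qubits. For a nonidentity $k$-qubit Pauli operator $P_a$ and $y\in\mathbb F_2^{2k}$, define
$$\Lambda_{a,y}(\rho)=\mathrm{Tr}_{BH}(\rho)\otimes\mathbb E_{x\in\mathbb F_2^{2k}}\left[\frac{I+(-1)^{x\cdot y}P_a}{2^k}\otimes|x\rangle\langle x|\right].\tag{2}$$

**Theorem 3.** *A CMA scheme identifies $(a,y)$ with probability at least $3/4$ from $2n+4$ queries in polynomial time. It uses only Clifford gates and Pauli measurements, with two queries and one mid-circuit measurement of $H$ per round. Every CON scheme that succeeds with probability $2/3$ makes at least $2^{n/8}$ queries.*

The proof is in SM Sec. S5. In particular, Proposition 1 fails for general channels.

## IV. Discussion

Together with Ref. [6], Theorem 2 gives five levels of Pauli channel learning, from stabilizer schemes to entanglement-assisted schemes. Each level is separated from the next by $2^{\Omega(n)}$ versus $O(1)$ queries.

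The closest earlier results are the following. Chen and Gong [9] showed that concatenation with a few ancillas can exponentially reduce the number of measurements, but their scheme still makes exponentially many queries. Ohst *et al.* [10] compared classical and quantum memory through success probabilities in small discrimination problems. Liu *et al.* [11] obtained an exponential advantage from the post-measurement state of an unknown measurement. That changes the oracle, whereas our learners all query the same oracle. Mid-circuit measurements have also been used to make noise parameters identifiable [12]. We know of no earlier superpolynomial query separation between CON and CMA, or between any two classes of Eq. (1) on Pauli channels.

For single-qubit Pauli channels, stabilizer inputs are optimal for one-query ancilla-free Bayesian discrimination, though not always for minimax discrimination [13]. The seven operators of Ref. [7] have been used in shadow tomography, where they give constant-factor and polynomial gaps [14, 15]. Other work studies state discrimination with measurements restricted to stabilizer operations [16]. Our STAB lower bound allows arbitrary measurements of the output.

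Several ingredients of the proof have precedents. Masking with a small-bias set follows Dodis and Smith [17], and hiding the measurement basis is related to locking [18]. Our sampling lemma combines conditioning on measurement outcomes, as in Brandão and Harrow [19], with a small fraction of defective sites, as in Renner's exponential de Finetti theorem [20]. It is also related to entanglement sampling [21], but it yields an expansion in product states instead of an entropy bound. Theorem 3 combines hidden-Pauli states [1, 2] and Bell sampling [22] with the principle that parities are hard to learn in small memory [23].

The families in Theorem 2 are engineered, and the constants are very poor: our proof has $T=5.6\times10^7$ and a tiny $c$. We also do not give efficient decoders for them. It remains open whether similar advantages occur for local Pauli noise, or for estimating a prescribed subset of eigenvalues with no promise on the channel.

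## References

[1] H.-Y. Huang, R. Kueng, J. Preskill, Phys. Rev. Lett. **126**, 190505 (2021).

[2] S. Chen, J. Cotler, H.-Y. Huang, J. Li, FOCS 2021; arXiv:2111.05881.

[3] S. T. Flammia, J. J. Wallman, ACM Trans. Quantum Comput. **1** (2020).

[4] A. Erhard *et al.*, Nat. Commun. **10**, 5347 (2019).

[5] S. Chen, S. Zhou, A. Seif, L. Jiang, Phys. Rev. A **105**, 032435 (2022).

[6] S. Chen, C. Oh, S. Zhou, H.-Y. Huang, L. Jiang, Phys. Rev. Lett. **132**, 180805 (2024); arXiv:2309.13461.

[7] Z.-P. Xu, R. Schwonnek, A. Winter, arXiv:2308.00753.

[8] A. D. Wyner, Bell Syst. Tech. J. **54**, 1355 (1975).

[9] S. Chen, W. Gong, PRX Quantum **6**, 020323 (2025).

[10] T.-A. Ohst, S. Zhang, H. C. Nguyen, M. Plávala, M. T. Quintino, arXiv:2411.08110.

[11] Z. Liu, Q. Ye, Z. Cai, J. Eisert, arXiv:2602.22126.

[12] M. H. Cheng *et al.*, arXiv:2606.29638.

[13] M. F. Sacchi, quant-ph/0506072; G. M. D'Ariano, M. F. Sacchi, J. Kahn, quant-ph/0507081.

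[14] Z.-P. Xu *et al.*, arXiv:2608.08429.

[15] J. Stempin, S. Llorens, F. Huber, arXiv:2608.20113.

[16] H. Kwon, arXiv:2509.25790; *Exponential gaps and adaptivity–magic tradeoffs in distinguishing magic-free states*, arXiv:2612.20382.

[17] Y. Dodis, A. Smith, *Correcting errors without leaking partial information*, STOC 2005.

[18] D. P. DiVincenzo *et al.*, Phys. Rev. Lett. **92**, 067902 (2004).

[19] F. G. S. L. Brandão, A. W. Harrow, arXiv:1310.0017.

[20] R. Renner, Nat. Phys. **3**, 645 (2007).

[21] F. Dupuis, O. Fawzi, S. Wehner, arXiv:1305.1316.

[22] A. Montanaro, arXiv:1707.04012.

[23] R. Raz, *Fast learning requires good memory*, FOCS 2016; Q. Liu, R. Raz, W. Zhan, STOC 2023.

[24] M. Hayashi, H. Nagaoka, IEEE Trans. Inf. Theory **49**, 1753 (2003).

---

# Supplemental Materials

## S1. Preliminaries

We write $\mathcal D$ for the completely depolarizing channel on any register and $\|\cdot\|_p$ for Schatten norms. Averages over finite sets are uniform. A POVM is viewed as a channel $\mathcal M$ with classical output. A *block* is a set of three qubits. To *write* a string $x$ on a register means to dephase the register completely and then add $x$ bitwise. This is a Pauli channel, denoted $\mathcal W_x$, and $\mathbb E_x\mathcal W_x=\mathcal D$.

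For a positive operator $E$ on $k$ qubits, Cauchy–Schwarz and $\sum_a\mathrm{Tr}(EP_a)^2=2^k\,\mathrm{Tr}E^2$ give
$$\mathbb E_{a\ne0}|\mathrm{Tr}(EP_a)|\le2^{-k/2}\,\mathrm{Tr}E.\tag{S1}$$
We also use the Hayashi–Nagaoka inequality [24]: for $0\le U\le I$ and $V\ge0$,
$$I-(U+V)^{-1/2}U(U+V)^{-1/2}\le2(I-U)+4V.\tag{S2}$$

Up to signs and a change of basis, the operators of Ref. [7] are
$$(S_1,\dots,S_7)=-(ZZI,\ ZII,\ IXI,\ XII,\ XZZ,\ YZY,\ YYX).$$
Two distinct ones commute exactly when their indices are adjacent modulo $7$. Let $\mu=(1+2\sqrt2)/7>0.5469$.

**Lemma S1.**

(a) *Some state $\psi$ has $\mathrm{Tr}(\psi S_j)=\mu$ for all $j$.*

(b) *If $\omega$ is a mixture of stabilizer states, then $\sum_j\mathrm{Tr}(\omega S_j)^2\le2$.*

(c) *If $\omega$ is a separable state of two blocks, then $\sum_j\mathrm{Tr}[\omega(S_j\otimes S_j)]^2\le2$.*

*Proof.* (a) Put $g=\sqrt2-1$ and take the vector $(1,g,-g,1,-1/g,1,1,-g)$ in the basis $|000\rangle,\dots,|111\rangle$. Its squared norm is $16-4\sqrt2$, and the unnormalized expectation of each $S_j$ is $4\sqrt2$. The ratio is $\mu$.

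(b) In a stabilizer state the expectations lie in $\{0,\pm1\}$, and the operators with nonzero expectation commute. At most two of the $S_j$ commute pairwise. Mixtures follow by convexity.

(c) By convexity and Cauchy–Schwarz, it suffices to show that $\sum_jy_j^2\le2$, where $y_j=\mathrm{Tr}(\rho S_j)^2$ for a state $\rho$. The $y_j$ of any anticommuting set sum to at most $1$. Relabel cyclically so that $y_0=y$ is the largest. If $y\le1/3$, the sum is at most $7/9$. Otherwise we use $y_2+y_4\le1-y$, $y_3+y_5\le1-y$ and $y_1+y_6\le1$ to get $\sum_jy_j^2\le y^2+2(1-y)^2+1\le2$. ∎

## S2. Models for learning without entanglement

Formally, a STAB scheme is a CMA scheme [6, Def. 2] with two restrictions. Its initial states are mixtures of stabilizer states, and every branch of every instrument maps stabilizer states to nonnegative combinations of stabilizer states. The final POVM is arbitrary.

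*Proof of Proposition 1.* The simulator keeps a classical description of a pure stabilizer state $\varphi$, sampled first from the initial ensemble. To simulate a query, it prepares $\varphi$, applies $\Lambda$, and measures the stabilizers of $\varphi$. The state $\Lambda(\varphi)$ is diagonal in this basis, so the outcome specifies a stabilizer state $\varphi'$ with $\mathbb E\varphi'=\Lambda(\varphi)$. To simulate an instrument $\{\mathcal C_o\}$, it expands $\mathcal C_o(\varphi')=\sum_{\varphi''}p(o,\varphi'')\varphi''$ and samples $(o,\varphi'')$ classically. It samples the final POVM classically as well. By linearity, the record has the correct distribution. ∎

Let $\Lambda_\theta$ be a random channel, let $\Lambda_\varnothing$ be a fixed channel, and put $\Delta_\theta=\Lambda_\theta-\Lambda_\varnothing$. We use three conditions, in which $\phi,\mathcal M,\mathcal C$ do not depend on $\theta$.

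- **(H0)** $\mathbb E_\theta\|\Delta_\theta(\phi)\|_1\le\gamma$ for all stabilizer states $\phi$.
- **(H1)** $\mathbb E_\theta\|\mathcal M\Delta_\theta(\phi)\|_1\le\gamma$ for all states $\phi$ and POVMs $\mathcal M$.
- **(H2)** $\mathbb E_\theta\|\Lambda_\theta\,\mathcal C\,\Delta_\theta(\phi)\|_1\le\gamma$ for all states $\phi$ and channels $\mathcal C$.

**Lemma S2.** *Let $p_\theta$ and $p_\varnothing$ be the distributions of the record of a scheme with at most $N$ queries. Then $\mathbb E_\theta\mathrm{TVD}(p_\theta,p_\varnothing)\le N\gamma/2$ for STAB under (H0), for PM under (H1), and for CON under (H1) and (H2).*

*Proof.* For STAB, first apply Proposition 1. In hybrid $t$, answer the first $t$ queries by $\Lambda_\varnothing$ and the rest by $\Lambda_\theta$. Hybrids $t-1$ and $t$ agree before query $t$, and are independent of $\theta$ up to that point. Condition on the record so far. This fixes the input $\phi$ and the operation that follows the query.

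For STAB, (H0) bounds the difference of the outputs. Otherwise the query is followed either by a POVM, or by a channel and a query answered by $\Lambda_\theta$ in both hybrids. These cases are bounded by (H1) and (H2). All later operations coincide in the two hybrids and cannot increase the trace norm. Summing over $t$ proves the claim. ∎

## S3. The Pauli channels and their learning schemes

### A. Construction

Let $m$ be a large even integer, and set
$$\delta=10^{-2},\qquad\kappa=\delta^2/14,\qquad T=400/\kappa,\qquad\eta=1/(20T),\qquad\varepsilon=\eta/3.$$
For $j\in[7]$ and $z\in\mathbb F_2$, define a channel on one block by
$$\mathcal N_{j,z}(\rho)=\tfrac18\left[\mathrm{Tr}(\rho)I+(-1)^z\delta\,\mathrm{Tr}(S_j\rho)S_j\right].$$
It is a Pauli channel with error rates $(1\pm\delta)/64$. For $s\in[7]^m$ and $z\in\mathbb F_2^m$, put $\mathcal N_{s,z}=\bigotimes_i\mathcal N_{s_i,z_i}$.

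Fix a multiset $C$ of $\lceil e^{2.07\kappa m}\rceil$ elements of $\mathbb F_2^m$ such that
$$\left|\mathbb E_{c\in C}(-1)^{b\cdot c}\right|\le\beta:=\sqrt{2m/|C|}\qquad\text{for all }b\ne0.\tag{S3}$$
By Hoeffding's inequality, a random multiset fails with probability at most $2(2/e)^m<1$. Define
$$\mathcal G_{s,\zeta}=\mathbb E_{c\in C}\,\mathcal N_{s,c+\zeta},\qquad\zeta\in\mathbb F_2^m .$$
Then $\mathbb E_\zeta\mathcal G_{s,\zeta}=\mathcal D$, and every eigenvalue of $\mathcal G_{s,\zeta}-\mathcal D$ has modulus at most $\beta$.

Next we define the hash. Let $\mathsf A$ be the set of $2^m-1$ nonidentity Pauli labels on $m/2$ qubits, and let $q=2^{4m}$. Fix an injection $\iota:\mathsf A\times[7]^m\to\mathbb F_q$ and an $\mathbb F_2$-linear surjection $\pi:\mathbb F_q\to\mathbb F_2^m$. For $x=(w,u,v)\in\mathbb F_q\times\mathbb F_q^K\times\mathbb F_q^K$, put
$$h_{a,s}(x)=\pi\Big(w+\sum_{j=1}^Ku_j\big(v_j+\iota(a,s)^j\big)\Big).$$
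It has two properties.

- *Independence.* For uniform $x$, any $K+1$ of the values $h_{a,s}(x)$ are independent and uniform. Indeed, the argument of $\pi$ is a uniformly random polynomial of degree at most $K$, evaluated at $\iota(a,s)$.
- *Flatness.* For $b\neq0$ and any additive character $\chi$, we have $|\mathbb E_x(-1)^{b\cdot h_{a,s}(x)}\chi(x)|\le q^{-K}$. Indeed, the average over $v$ vanishes for all but one value of $u$.

**Families 2 and 3.** There are four registers. The register $Q$ has $15mT$ qubits. The register $B$ consists of blocks $(i,j)\in[m]\times[M]$, where $M$ is a constant power of two fixed in Lemma S4. The registers $F$ and $H$ hold a string $r\in[M]^m$ and a string $x$, respectively. For $\theta=(a,s,\zeta)$, the channel $\Gamma_\theta$ acts as follows.

1. Draw $r$ and $x$ uniformly, and write them on $F$ and $H$.
2. Apply $\mathcal G_{s,\zeta+h_{a,s}(x)}$ to the *active* blocks $(i,r_i)$.
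3. Depolarize the other blocks completely, and leave $Q$ unchanged.

Family 2 uses $K=1$, so $H$ has $12m$ qubits. Family 3 uses an even constant $K$ with $2^{Km}\ge2^{10m}d^3$, where $d=\dim(QBF)$. Such a constant exists because $d=2^{O(m)}$ does not depend on $K$.

**Family 1.** Here there is no $Q$, we take $M=K=1$, and $\theta=a$. The channel $\Gamma_\theta$ draws fresh uniform $s$ and $x$, writes them on $F$ (now $3m$ qubits) and $H$, and applies $\mathcal G_{s,h_{a,s_0}(x)}$ to $B$. The string $s_0$ is fixed.

In every case $\Gamma_\theta$ is a Pauli channel. Let $\Gamma_\varnothing$ be the channel obtained by replacing $\mathcal G$ with $\mathcal D$, and put $\Xi_\theta=\Gamma_\theta-\Gamma_\varnothing$. To make $a$ visible in an eigenvalue, we mix in the hard instance of Refs. [5, 6]. Let $P_a$ act on the first $m/2$ qubits of $B$, and let $\mathcal S_a(\rho)=2^{-n}[\mathrm{Tr}(\rho)I+\mathrm{Tr}(P_a\rho)P_a]$. Each family consists of the channels
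$$\Lambda_\theta=(1-2\eta)\Gamma_\theta+\eta\mathcal D+\eta\mathcal S_a=\bar\Lambda_a+(1-2\eta)\Xi_\theta,\tag{S4}$$
where $\bar\Lambda_a=(1-2\eta)\Gamma_\varnothing+\eta\mathcal D+\eta\mathcal S_a$.

The eigenvalues of $\Xi_\theta$ have modulus at most $\beta=2^{-\Omega(m)}$. Hence $a$ determines every eigenvalue of $\Lambda_\theta$ to within $\beta$. In particular, for $a'\in\mathsf A$,
$$\big|\lambda_{a'}-\eta\,\mathbf 1[a'=a]\big|\le\beta.\tag{S5}$$
The number of qubits is a constant multiple of $m$. Other values of $n$ are handled by appending $O(1)$ completely depolarized qubits, which affects none of the bounds.

### B. Upper bounds

With probability at least $1-2\eta T=0.9$, all $T$ queries act as $\Gamma_\theta$. It therefore suffices to find $a$ with probability $1-o(1)$ from $T$ queries to $\Gamma_\theta$. Every query has $\psi$ on each block and zeros on $F$ and $H$.

Measuring $S_{s_1},\dots,S_{s_m}$ on $\mathcal G_{s,\zeta}(\psi^{\otimes m})$ gives the string $c+\zeta$, for a random $c\in C$, with each bit flipped independently with probability $(1-\delta\mu)/2$. Let $\Pi_{s,\zeta}$ project onto the outcomes within Hamming distance $(1-0.546\,\delta)m/2$ of $C+\zeta$. This test accepts $\mathcal G_{s,\zeta}(\psi^{\otimes m})$ with probability $1-o(1)$. By Hoeffding's inequality,
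$$\mathbb E_\zeta\Pi_{s,\zeta}\le|C|\,e^{-7(0.546)^2\kappa m}I\le e^{-0.01\kappa m}I.\tag{S6}$$

For family 2, each processing channel reads $r$, moves the active blocks and $H$ into an unused part of $Q$, and resets the other registers. Each query uses $15m$ qubits of $Q$. For family 3, the scheme does the same, except that it measures $H$ and keeps $x$ in its classical record. In both cases it finally holds $x_1,\dots,x_T$ and the state
$$\rho=\bigotimes_{t=1}^T\mathcal G_{s,\zeta+h_{a,s}(x_t)}(\psi^{\otimes m}).$$
For each candidate $(a',s')$, let $U_{a',s'}$ be the join over $\zeta'$ of the projectors $\bigotimes_t\Pi_{s',\zeta'+h_{a',s'}(x_t)}$. These projectors commute, so their join is at most their sum.

The true candidate has $\mathrm{Tr}(U_{a,s}\rho)=1-o(1)$. For any other candidate, the values $h_{a',s'}(x_t)$ are uniform and independent of each other and of $\rho$. Thus Eq. (S6) gives $\mathbb E\,\mathrm{Tr}(U_{a',s'}\rho)\le2^me^{-4m}$. There are at most $14^m$ candidates. By Eq. (S2), the square-root measurement of the $U_{a',s'}$ errs with probability at most $o(1)+4(28/e^4)^m=o(1)$.

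For family 1, query $t$ announces its string $s^{(t)}$, so the scheme can measure the corresponding operators immediately. It then evaluates the test $\bigotimes_t\Pi_{s^{(t)},h_{a',s_0}(x_t)}$ classically for every $a'$. The true $a$ passes with probability $1-o(1)$, and some other candidate passes with probability at most $2^me^{-4m}$. This proves the three upper bounds of Theorem 2.

## S4. Lower bounds

### A. Hiding the code

**Lemma S3.** *Let*
$$L(s,z)=\mathrm{Tr}\Big[\omega\bigotimes_{i=1}^m\big(I+(-1)^{z_i}\delta\,O_{s_i}\big)\Big].$$
*Suppose either that $O_j=S_j$ and $\omega$ is a stabilizer state of $m$ blocks, or that $O_j=S_j\otimes S_j$ and $\omega=\tau\otimes\tau'$ for arbitrary states $\tau,\tau'$ of $m$ blocks. There is an absolute constant $c_0>0$ such that, for large $m$,*
$$\mathbb E_{s,\zeta}\left|\mathbb E_{c\in C}L(s,c+\zeta)-1\right|\le2^{-c_0m}.$$

*Proof.* Conditioning on one tensor factor at a time gives
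$$L(s,z)=\prod_i\big(1+(-1)^{z_i}\delta\,\mathrm{Tr}(\omega_iO_{s_i})\big),$$
where the conditional state $\omega_i$ of site $i$ depends only on $s_{<i}$ and $z_{<i}$. Each tensor factor is a positive combination of Pauli eigenprojectors in the first case, and of products of such projectors in the second. So $\omega_i$ is a stabilizer mixture in the first case and separable in the second. In both cases Lemma S1 gives $\mathbb E_j\mathrm{Tr}(\omega_iO_j)^2\le2/7$.

For $|y|\le\delta$, Taylor's theorem gives
$$\tfrac12\left[(1+y)^{1+\delta}+(1-y)^{1+\delta}\right]\le1+\frac{\delta(1+\delta)}{2(1-\delta)}\,y^2 .$$
Averaging over $(s_i,z_i)$ from $i=m$ down to $1$ therefore yields $\mathbb E_{s,z}L^{1+\delta}\le e^{2.05\,\delta\kappa m}$.

Put $L_*=e^{2.06\kappa m}$, $L_1=L\,\mathbf 1[L\le L_*]$ and $L_2=L-L_1$. Then $\mathbb EL_2\le L_*^{-\delta}\,\mathbb EL^{1+\delta}\le e^{-0.01\delta\kappa m}$. For each $s$ we have $\mathbb E_zL=1$, so Parseval's identity and Eq. (S3) give
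$$\mathbb E_\zeta\big(\mathbb E_cL_1(s,c+\zeta)-\mathbb E_zL_1(s,z)\big)^2\le\beta^2\,\mathbb E_zL_1^2\le\beta^2L_*\le2m\,e^{-0.01\kappa m}.$$
The quantity in the lemma is thus at most $\sqrt{2m}\,e^{-0.005\kappa m}+2e^{-0.01\delta\kappa m}$. ∎

### B. Removing entanglement with the noiseless register

For a state $\phi$ on $QB$, let $\phi_r$ be its marginal on $Q$ and the active blocks.

**Lemma S4.** *If the constant $M$ is large enough, then for every $\phi$ there are operators $\tilde\phi_r$ with $\mathbb E_r\|\phi_r-\tilde\phi_r\|_1\le2^{-m}$, each of the form*
$$\tilde\phi_r=\sum_l\alpha_l\,\sigma_l\otimes\tau_l,\qquad\alpha_l\in\mathbb R,\qquad\sum_l|\alpha_l|\le2^{c_0m/2}.$$
*Here the $\sigma_l$ are states on $Q$ and the $\tau_l$ are states on the active blocks.*

*Proof.* Fix a finite informationally complete POVM $\{E_o\}$ on one block, and Hermitian operators $\hat\rho_o$ with $\sum_o\mathrm{Tr}(E_o\rho)\hat\rho_o=\rho$ for all $\rho$. Measure all the blocks of $\phi$ in lexicographic order. Let $\sigma$ be the resulting conditional state of $Q$, and let $\hat\rho_{ij}$ be the operator associated with the outcome on block $(i,j)$. Writing $\mathbb E$ for the expectation over outcomes,
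$$\phi_r=\mathbb E\Big[\sigma\otimes\bigotimes_i\hat\rho_{ir_i}\Big].$$

Let $\tau_{ij}$ be the mean of $\hat\rho_{ij}$ given all earlier outcomes. It is the conditional state of that block, so it is a density operator. The martingale differences $D_{ij}=\hat\rho_{ij}-\tau_{ij}$ have trace norm at most an absolute constant $D_0\ge1$. Expand
$$\phi_r=\sum_{J\subseteq[m]}\phi_{r,J},\qquad\phi_{r,J}=\mathbb E\Big[\sigma\otimes\bigotimes_{i\in J}D_{ir_i}\otimes\bigotimes_{i\notin J}\tau_{ir_i}\Big].$$
Each $\phi_{r,J}$ is a real combination of product states with total absolute weight at most $D_0^{|J|}$. Choose a constant $\xi>0$ so small that $\sum_{|J|\le\xi m}D_0^{|J|}\le2^{c_0m/2}$, and set $\tilde\phi_r=\sum_{|J|\le\xi m}\phi_{r,J}$.

To bound the remaining terms, fix $J$ and the $r_i$ with $i\notin J$. As a function of $r_J=(r_i)_{i\in J}$, any matrix entry of $\phi_{r,J}$ has the form
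$$f(r_J)=\mathbb E\Big[G\prod_{i\in J}e_{ir_i}\Big].$$
Here $G$ does not depend on $r_J$, $|G|\le1$, and the $e_{ij}$ are scalar martingale differences bounded by $D_0$. We claim that, for any complex coefficients $\alpha(r_J)$,
$$\mathbb E\Big|\sum_{r_J}\alpha(r_J)\prod_{i\in J}e_{ir_i}\Big|^2\le D_0^{2|J|}\sum_{r_J}|\alpha(r_J)|^2.\tag{S7}$$
Let $i=\max J$. The sum on the left equals $\sum_jY_je_{ij}$, where each $Y_j$ depends only on blocks with first index below $i$. These summands are orthogonal, so the second moment is at most $D_0^2\sum_j\mathbb E|Y_j|^2$. Induction on $|J|$ proves the claim.

Taking $\alpha=\bar f$ and applying Cauchy–Schwarz gives $\sum_{r_J}|f(r_J)|^2\le D_0^{2|J|}$. Hence $\mathbb E_{r_J}|f|\le(D_0^2/M)^{|J|/2}$. The trace norm is at most the sum of the moduli of the entries, so for $M>D_0^2$,
$$\mathbb E_r\|\phi_r-\tilde\phi_r\|_1\le2^m\,4^{(15T+3)m}\,(D_0^2/M)^{\xi m/2}.$$
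This is at most $2^{-m}$ for a large constant $M$. ∎

**Lemma S5.** *For family 1 and every stabilizer state $\phi$, we have $\|\Xi_\theta(\phi)\|_1\le2^{-\Omega(m)}$. For families 2 and 3, every state $\phi$ and every POVM $\mathcal M$, we have $\mathbb E_\theta\|\mathcal M\Xi_\theta(\phi)\|_1\le2^{-\Omega(m)}$.*

*Proof.* The channels dephase $F$ and $H$. By convexity, we may assume that these registers start in a basis state. In the first case, the state $\tau$ on $B$ is then still a stabilizer state.

For family 1, on the joint eigenspace of the $S_{s_i}$ labelled by $y\in\mathbb F_2^m$, the operator $\mathcal N_{s,z}(\tau)$ equals $8^{-m}L(s,z+y)$. Hence, for any shift $h$,
$$\|(\mathcal G_{s,h}-\mathcal D)(\tau)\|_1=\mathbb E_y|\mathbb E_cL(s,c+y)-1|.$$
Averaging over $s$ and $x$ and applying the first case of Lemma S3 proves the first claim.

For families 2 and 3, the triangle inequality gives
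$$\|\mathcal M\Xi_\theta(\phi)\|_1\le\mathbb E_{r,x}\big\|\mathcal M_{r,x}\big(\mathrm{id}_Q\otimes(\mathcal G_{s,\zeta+h_{a,s}(x)}-\mathcal D)\big)(\phi_r)\big\|_1,$$
where the POVMs $\mathcal M_{r,x}$ do not depend on $\theta$. For fixed $a,r,x$, the pair $(s,\zeta+h_{a,s}(x))$ is uniform.

Suppose first that $\phi_r$ is replaced by a product state $\sigma\otimes\tau$. Absorbing $\sigma$ into the measurement leaves a POVM $\{E_o\}$ on the active blocks, and
$$\mathrm{Tr}[E_o\mathcal N_{s,z}(\tau)]=8^{-m}\,\mathrm{Tr}(E_o)\,L(s,z).$$
Here $L$ is as in the second case of Lemma S3, with $\tau'=E_o/\mathrm{Tr}E_o$. The weights $8^{-m}\mathrm{Tr}E_o$ sum to one, so the mean norm is at most $2^{-c_0m}$. For the actual state $\phi_r$, Lemma S4 now gives the bound $2^{-c_0m/2}+2\cdot2^{-m}$. ∎

### C. The signal does not survive another query

**Lemma S6.** *For family 3, every state $\phi$ and every channel $\mathcal C$, we have $\mathbb E_\theta\|\Lambda_\theta\,\mathcal C\,\Xi_\theta(\phi)\|_1\le2^{-\Omega(m)}$.*

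*Proof.* We fix $a$ and $\zeta$, average only over $s$, and abbreviate $h_s=h_{a,s}$. Let $R=QBF$, which has dimension $d$. Write
$$\Gamma_\theta=\mathbb E_x\,\mathcal W_x\otimes\Phi_{s,h_s(x)},\qquad\Gamma_\varnothing=\mathcal D\otimes\bar\Phi .$$
Here the $\Phi_{s,z}$ are channels on $R$, and $\bar\Phi=\mathbb E_z\Phi_{s,z}$ does not depend on $s$. Put $\ell=(1+\delta)^m$. Comparing Pauli error rates shows that $\ell\bar\Phi-\Phi_{s,z}$ is completely positive. By convexity, and by absorbing a shift of $H$ into $\mathcal C$, we may assume that $\phi=|0\rangle\langle0|_H\otimes\phi_R$.

Let $\Omega^s=\mathcal C\Xi_\theta(\phi)$, and let $\Omega^s_y=\langle y|\Omega^s|y\rangle$ be its diagonal blocks with respect to $H$. Let $p_y$ be the distribution of $H$ in the state $\mathcal C\Gamma_\varnothing(\phi)$. Since $\Omega^s$ lies between $\pm\ell\,\mathcal C\Gamma_\varnothing(\phi)$, we have $\|\Omega^s_y\|_1\le\ell p_y$.

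Call $y$ *heavy* if $p_y>2^{-10m}/d$, and *light* otherwise. Let $\mathcal B$ be the channel that measures $H$, replaces every light outcome by a common symbol, and keeps $R$. It does not depend on $s$, and its output dimension $d'$ is at most $2^{10m}d^2$.

*Step 1: the next query essentially sees only the output of $\mathcal B$.* We claim that
$$\|\Lambda_\theta(\Omega^s)\|_1\le3\|\mathcal B(\Omega^s)\|_1+2^{-m}.\tag{S8}$$
Use the decomposition in Eq. (S4). The channel $\bar\Lambda_a$ depends only on the marginal on $R$, so it contributes at most $\|\mathcal B(\Omega^s)\|_1$. The map $\Xi_\theta$ depends only on the blocks $\Omega^s_y$, and the heavy blocks contribute at most $2\|\mathcal B(\Omega^s)\|_1$.

For the light blocks, expand $\Phi_{s,z}-\bar\Phi=\sum_{b\ne0}(-1)^{b\cdot z}\hat\Phi_b$. Each $\hat\Phi_b$ is a signed average of channels, so it does not increase the trace norm. Fix $b$, and put $f(x)=(-1)^{b\cdot h_s(x)}$ and $A_y=\hat\Phi_b(\Omega^s_y)$. The corresponding term has trace norm
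$$\mathbb E_x\Big\|\sum_{y\text{ light}}f(x+y)A_y\Big\|_1 .$$
By flatness, the matrix $[f(x+y)]_{x,y}$, of size $q^{2K+1}$, has operator norm at most $q^{K+1}$. Since $\|\cdot\|_1\le\sqrt d\,\|\cdot\|_2$ on $R$, the term is at most
$$\Big(dq\sum_{y\text{ light}}\|A_y\|_2^2\Big)^{1/2}\le\Big(dq\,\ell^2\sum_{y\text{ light}}p_y^2\Big)^{1/2}\le2^{-3m}\ell .$$
Summing over $b$ gives at most $2^{-2m}\ell\le2^{-m}$, which proves Eq. (S8).

*Step 2: the output of $\mathcal B$ is too small to retain the signal.* Let $\omega=\bar\Phi(\phi_R)$. Since $0\le\Phi_{s,z}(\phi_R)\le\ell\omega$, we can write
$$\Phi_{s,z}(\phi_R)-\omega=\omega^{1/2}V_{s,z}\,\omega^{1/2},$$
where $V_{s,z}$ is Hermitian, $\|V_{s,z}\|_\infty\le\ell$ and $\mathbb E_zV_{s,z}=0$. Choose Hermitian $O_s$ with $\|O_s\|_\infty\le1$ and $\mathrm{Tr}[O_s\mathcal B(\Omega^s)]=\|\mathcal B(\Omega^s)\|_1$. Let $J_x$ be the state obtained by applying the channel $\mathcal B\mathcal C(|x\rangle\langle x|\otimes\cdot\,)$ to half of the canonical purification of $\omega$. Then
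$$\mathbb E_s\|\mathcal B(\Omega^s)\|_1=\mathbb E_x\mathrm{Tr}[J_xY(x)]\le\mathbb E_x\|Y(x)\|_\infty,\qquad Y(x)=\mathbb E_s\,O_s\otimes V_{s,h_s(x)}^{\mathsf T}.$$

Expand $\mathbb E_x\mathrm{Tr}\,Y(x)^K$ as a sum over $K$-tuples of values of $s$. By independence of the hash, a term vanishes if some value occurs exactly once. At most $K^K7^{mK/2}$ tuples remain, and each contributes at most $dd'\ell^K7^{-mK}$ in modulus. Since $K$ is even and $dd'\le2^{Km}$,
$$\mathbb E_x\|Y(x)\|_\infty\le(dd')^{1/K}K\ell\,7^{-m/2}\le K\big(2.02/\sqrt7\big)^m .$$
Together with Eq. (S8), this proves the lemma. ∎

### D. Proof of the lower bounds in Theorem 2

Draw $\theta$ uniformly and take $\Lambda_\varnothing=(1-2\eta)\Gamma_\varnothing+2\eta\mathcal D$. Then
$$\Delta_\theta=(1-2\eta)\Xi_\theta+\eta(\mathcal S_a-\mathcal D).$$
By Eq. (S1), every state $\phi$ satisfies $\mathbb E_a\|(\mathcal S_a-\mathcal D)(\phi)\|_1=\mathbb E_a|\mathrm{Tr}(P_a\phi)|\le2^{-m/4}$. Lemmas S5 and S6 therefore give (H0) for family 1, (H1) for families 2 and 3, and (H2) for family 3, all with $\gamma=2^{-\Omega(m)}$.

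Suppose that a scheme of the weaker class $\varepsilon$-learns the family with $N$ queries. Let $\theta$ and $\theta'$ have labels $a\ne a'$. For large $m$ we have $\beta<\eta/6$. By Eq. (S5), the event $\hat\lambda_a>\eta/2$ then has probability at least $2/3$ under $\theta$ and at most $1/3$ under $\theta'$. Drawing $\theta$ and $\theta'$ independently, and using the triangle inequality and Lemma S2, we get
$$\tfrac14\le\tfrac13\left(1-|\mathsf A|^{-1}\right)\le\mathbb E\,\mathrm{TVD}(p_\theta,p_{\theta'})\le N\gamma .$$
Since $m=\Theta(n)$, this gives $N\ge2^{\Omega(n)}$.

Finally, suppose that a CON scheme learns family 3 in $N$ rounds of arbitrary length. The term $\eta\mathcal D$ in Eq. (S4) makes every query contract trace distances by a factor $1-\eta$. Replace each round longer than $m/\eta$ queries by its last $m/\eta$ queries, started from the maximally mixed state. This changes the outcome distribution of that round by at most $e^{-m}$ in TVD. The new scheme makes at most $Nm/\eta$ queries, so
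$$\tfrac14\le N\left(m\gamma/\eta+2e^{-m}\right).$$
Again $N\ge2^{\Omega(n)}$, which completes the proof of Theorem 2. ∎

## S5. The efficient separation for general channels

*Proof of Theorem 3.* In one round, the scheme queries the channel, measures $H$ to obtain $x$, and swaps $B$ with $Q$. It queries again, measures $H$ to obtain $x'$, and measures $QB$ in the Bell basis. Given $x$ and $x'$, the Bell outcome $b\in\mathbb F_2^{2k}$ has probability
$$4^{-k}\left(1+(-1)^{\langle a,b\rangle+y\cdot(x+x')+e(a)}\right),$$
where $\langle\cdot,\cdot\rangle$ is the symplectic form and $e(a)$ counts the $Y$ factors of $P_a$. Thus $(b,x+x')$ is uniform on an affine hyperplane of $\mathbb F_2^n$ whose direction determines $(a,y)$. From $n+2$ rounds we obtain $n+1$ independent uniform differences. They span this $(n-1)$-dimensional direction with probability at least $3/4$, and Gaussian elimination then finds $(a,y)$.

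For the lower bound, draw $(a,y)$ uniformly and take $\Lambda_\varnothing=\mathrm{id}_Q\otimes\mathcal D$. Then
$$\Delta_{a,y}(\phi)=\phi_Q\otimes2^{-k}P_a\otimes\mathbb E_x(-1)^{x\cdot y}|x\rangle\langle x| .$$
For each $x$, a POVM induces a POVM on $B$. Applying Eq. (S1) to its elements gives (H1) with $\gamma=2^{-k/2}$.

For (H2), put $A_x=\mathrm{Tr}_{BH}\,\mathcal C(\phi_Q\otimes2^{-k}P_a\otimes|x\rangle\langle x|)$, so that $\|A_x\|_2\le\|A_x\|_1\le1$. The next query keeps only $Q$. By Parseval's identity,
$$\mathbb E_y\|\Lambda_{a,y}\,\mathcal C\,\Delta_{a,y}(\phi)\|_1=\mathbb E_y\big\|\mathbb E_x(-1)^{x\cdot y}A_x\big\|_1\le2^{k/2}\big(2^{-2k}\,\mathbb E_x\|A_x\|_2^2\big)^{1/2}\le2^{-k/2}.$$

Under $\Lambda_\varnothing$, the output equals $(a,y)$ with probability at most $1/12$. Success probability $2/3$ therefore requires $\mathbb E\,\mathrm{TVD}(p_{a,y},p_\varnothing)\ge1/2$. Lemma S2 gives $N\ge2^{k/2}=2^{n/8}$. ∎
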